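# How Many Students Does It Take to Match the Best-First Tutor?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online tutor shows teaching materials one at a time, observes feedback, pays a cost $c$ per material, and is rewarded by a final exam score. Since $Q$ materials can be ordered in at least $Q!$ ways, Tekin and van der Schaar proposed competing with a myopic *best-first* (BF) tutor instead of the best sequence. We ask how much easier this benchmark is when scores may depend on the whole history. For large $Q$ and polynomially many students, we find the exact limit of the minimax average regret. It is a staircase with heights $1,\,1-c,\,(1-c)^2,\ldots$. With $A$ feedback symbols and a gap $\Delta$ in the decisions of BF, the regret falls to $(1-c)^k$ when the number of students passes
$$\max_{1\le t\le k}\; QA^{t-1}\min\{\Delta^{-2},(QA)^{k-t}\},$$
up to a factor $Q^{o(1)}$. Three consequences follow: (*i*) without a gap, BF is as hard to match as the optimal adaptive tutor, and harder than the best fixed sequence; (*ii*) with boundedly many feedback symbols, a gap is of no help below $Q/\Delta^2$ students and removes the regret above that number; (*iii*) with polynomially many feedback symbols, no polynomial number of students removes the regret.

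**Keywords:** Online learning, intelligent tutoring systems, greedy benchmarks, minimax regret, optimal stopping.

## I. Introduction

A tutoring system must decide what to show next and when to give the exam. Its only source of knowledge is the students it has already taught, and there are far fewer of them than there are ways to teach a course. The eTutor system of Tekin and van der Schaar [1] responds by changing the target. It competes with the BF benchmark, an oracle that picks the material with the best immediate effect on the exam score and stops when no material is worth its cost. Under a structural assumption, and with a gap $\Delta$ between the best and second-best decisions, [1] gives an average regret of order $AQ^2\Delta^{-2}/n$ after $n$ students, up to a logarithmic factor.

This leaves open whether it is the benchmark or the assumptions that make learning fast. We keep the model of [1], in which the score may depend on all materials and feedback, and compute what the best possible algorithm loses against BF.

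Two effects determine the answer. First, the teaching cost acts as a discount factor. Every tutor can be cut to $k$ materials at a loss of at most $(1-c)^k$, and BF can come arbitrarily close to this loss although it looks only one step ahead. This fixes the heights of the staircase. Second, a learner can recognize the choice of BF either by measuring its immediate advantage or by exploring what follows it. We construct instances in which nothing is substantially faster than the better of these two methods. This fixes the positions of the steps.

### A. Related Work

Table I compares the closest results. In [2], the BF benchmark is studied with a known finite state and with the scores of all intermediate steps revealed. The bound there is logarithmic in $n$ but grows with the number of states, which here is the number of histories. Gap-dependent regret against greedy set selection is studied in [3]. Tajdini, Jain and Jamieson [4] obtain nearly minimax rates against a robust greedy benchmark for submodular rewards. They observe that small gaps can conceal the exact greedy solution, and their algorithm learns a greedy prefix before searching exhaustively. We borrow this two-phase design. Their model has neither feedback within an episode nor stopping. A step-like dependence of the best guarantee on the exponent of a query budget appears already in [5], for submodular maximization.

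Regret bounds for general decision trees [6], [7] scale with the size of the tree. Here that size is at least $Q!$, so they are uninformative for polynomial $n$. Truncation and look-ahead rules are classical in optimal stopping [8], and powers of $1-c$ occur in prophet inequalities with observation costs [9]. Our proofs use three known tools: exponential weights over policies [10], priors with matching moments as in support-size estimation [11], and couplings of interactive systems in the spirit of [12].

**Table I. Comparison with related work.**

| Work | Benchmark | Model of the past | Result |
|---|---|---|---|
| [1] | BF | Estimates pooled by latest feedback | Upper bound with a gap |
| [2] | BF | Known finite state | Upper bound with a gap |
| [4] | Robust greedy | Submodular set function | Nearly minimax rate |
| [6], [7] | Optimal | Full history | Rate in the size of the tree |
| This paper | BF, optimal, fixed | Full history | Exact minimax limit, with or without a gap |

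## II. Formalism, Algorithm and Analysis

In this section we define the problem and the benchmarks, give a learning algorithm, and show that no algorithm has a smaller limiting regret.

### A. Problem Definition

Contexts are learned separately in [1], so we consider a single context. The materials are $1,\ldots,Q$, there are $A\ge2$ feedback symbols, and $c\in(0,1)$ is the teaching cost. A *history* $h=(q_1,a_1,\ldots,q_s,a_s)$ of length $|h|=s$ lists distinct materials and the feedback they received. An *instance* specifies a feedback law $P(\cdot\mid h,q)$ for every history $h$ and unused material $q$. For every nonempty $h$ it also specifies a law on $[0,1]$ for the exam score, with mean $r(h)$. Students are independent given the instance.

The *options* at $h$ are the unused materials and, if $h$ is nonempty, the exam. Thus, as in [1], each student sees at least one material. A *tutor* $\pi$ assigns an option to each history. If it shows $T$ materials and ends at the history $h_T$, its value is
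$$V(\pi)=\mathrm E[r(h_T)-cT].$$
A learning algorithm chooses a tutor $\pi_i$ for student $i=1,\ldots,n$, possibly at random, using the histories and scores of the earlier students.

### B. The Benchmark Tutor

The *gains* of the options at $h$ are
$$g(h,\mathrm{exam})=r(h),\qquad g(h,q)=\sum_a P(a\mid h,q)\,r(h,q,a)-c .$$
The BF tutor takes the first option of maximal gain in the order $\mathrm{exam},1,\ldots,Q$. An instance has *gap* $\Delta$ if, at each history that BF reaches with positive probability, every gain is either maximal or at least $\Delta$ below the maximum. Exact ties are allowed, and every instance has gap $0$. The minimax average regret is
$$R_{\rm BF}=\inf_{\text{algorithms}}\ \sup_{\text{instances with gap }\Delta}\Big(V(\mathrm{BF})-\frac1n\sum_{i=1}^n\mathrm E\,V(\pi_i)\Big).$$
The algorithm may know $n,Q,A,c$ and $\Delta$. We define $R_{\rm opt}$ and $R_{\rm fix}$ in the same way, with the supremum over all instances. In $R_{\rm opt}$ the benchmark is the best tutor. In $R_{\rm fix}$ it is the best fixed sequence of materials followed by the exam.

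The following example shows how a myopic tutor can depend on a distant reward.

*Example 1.* Suppose that only one sequence of $k+1$ materials is useful. Its first material gives a score just above $0$. Each of the next $k-1$ produces a pass, with score $1$, with probability just above $c$, and otherwise gives score $0$. The last gives score $1$. The middle materials barely pay for themselves, but that is enough for BF to continue until a pass. A fraction of about $(1-c)^{k-1}$ of the students reach the last material, which is worth $1-c$ net. So BF earns about $(1-c)^k$ more than any tutor limited to $k$ materials.

### C. dTutor

Our algorithm, *dTutor* (deadline tutor), takes a deadline $k\le Q$ and a prefix length $j\in\{0,\ldots,k-1\}$. It imitates BF for $j$ steps and optimizes everything else. Logarithms are natural.

> **Phase 1.** For $s=0,\ldots,j-1$:
>
> 1. Take $\lfloor n/\log Q\rfloor$ students. At histories of length less than $s$, follow the rule $\hat\pi$ defined in earlier rounds. At length $s$, choose an option uniformly at random. If it is a material, give the exam directly after it.
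> 2. At each history $h$ of length $s$, estimate the gains by sample means, using $0$ for untried options. Let $\hat\pi(h)$ be the first option whose estimate is within $\Delta/2$ of the largest estimate.
>
> **Phase 2.** Let $\Pi$ be the set of tutors that show at most $k$ materials and choose either $\hat\pi(h)$ or the exam whenever $|h|<j$. Identify tutors that act identically on every feedback sequence. Let $\Pi(h)$ consist of those that, given the feedback in $h$, show the materials of $h$ and then give the exam. Start with the uniform distribution $w$ on $\Pi$, and put $\kappa=\sqrt{2\log|\Pi|/(nkQ^{k-j})}$. For each remaining student:
>
> 1. Run a tutor drawn from $w$. Observe the final history $h$ and the score $X$.
> 2. Set $\hat\ell(\pi)=\dfrac{1-X+c|h|}{1+ck}\cdot\dfrac{\mathbf 1\{\pi\in\Pi(h)\}}{w(\Pi(h))}$.
> 3. Multiply each $w(\pi)$ by $e^{-\kappa\hat\ell(\pi)}$ and normalize.

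### D. Matching Regret Bounds

We fix $c$ and let $Q\to\infty$ with
$$n=Q^{\alpha+o(1)},\qquad A=Q^{\beta+o(1)},\qquad \Delta^{-2}=Q^{\sigma+o(1)},\qquad \Delta\to0,$$
where $\alpha>0$ and $\beta,\sigma\ge0$. The case $\Delta=0$ is included and written $\sigma=\infty$. Put $\alpha_0=0$ and, for $k\ge1$,
$$\alpha_k=\max_{1\le t\le k}\Big[1+(t-1)\beta+\min\{\sigma,(k-t)(1+\beta)\}\Big].\tag{1}$$
This sequence is nondecreasing. It is bounded only if $\beta=0$ and $\sigma<\infty$, in which case it is eventually equal to $1+\sigma$.

**Theorem 1.** Let $k\ge0$ be an integer.

(*i*) If $\alpha_k<\alpha<\alpha_{k+1}$, then $R_{\rm BF}\to(1-c)^k$. If $\beta=0$ and $\alpha>1+\sigma$, then $R_{\rm BF}\to0$.

(*ii*) Let $\sigma=\infty$, so that $\alpha_k=k+(k-1)\beta$ for $k\ge1$. If $\alpha_k<\alpha<\alpha_{k+1}$, then also $R_{\rm opt}\to(1-c)^k$.

(*iii*) For every $\beta$, if $k<\alpha<k+1$, then $R_{\rm fix}\to\max\{1-kc,0\}$.

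We prove the upper bounds first, then the lower bounds, and finally part (*iii*).

#### 1) Upper bounds

Let $\pi^{(t)}$ be the tutor that follows $\pi$ but gives the exam after $t$ materials at the latest.

**Lemma 1.** For every instance, every tutor $\pi$ and every $k\ge1$,
$$\max_{1\le t\le k}V(\pi^{(t)})\ge V(\pi)-(1-c)^k .$$

*Proof.* Put $\gamma=1-c$, $D_t=V(\pi)-V(\pi^{(t)})$ and $S_t=\mathrm E(T-t)^+$, where $T$ is the number of materials shown by $\pi$. Scores lie in $[0,1]$, so $D_t\le\mathrm P(T>t)-cS_t$. Since $\mathrm P(T>t)=S_t-S_{t+1}$, we have
$$D_t\le\gamma S_t-S_{t+1},\qquad D_1\le1-cS_1 .$$
The first inequality telescopes to $\sum_{t=1}^k\gamma^{k-t}D_t\le\gamma^kS_1$. Together with the second, this gives
$$\gamma^kD_1+c\sum_{t=1}^k\gamma^{k-t}D_t\le\gamma^k .$$
The coefficients on the left are nonnegative and sum to $1$. Hence some $D_t$ is at most $\gamma^k$. ∎

**Lemma 2.** Given the outcome of Phase 1, the expected total regret of Phase 2 against any $\pi\in\Pi$, divided by $n$, is at most
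$$\varepsilon=(1+ck)\,k\sqrt{2Q^{k-j}A^{k-1}\log(Q+1)/n}.$$

*Proof.* Let $\mu(h)$ be the product of the feedback probabilities along $h$. A student ends at $h$ with probability $w(\Pi(h))\mu(h)$. Therefore, given the past,
$$\mathrm E\,\hat\ell(\pi)=\frac{1-V(\pi)}{1+ck},\qquad \mathrm E\sum_{\pi'} w(\pi')\hat\ell(\pi')^2\le\sum_{h:\,\Pi(h)\ne\emptyset}\mu(h)\le kQ^{k-j}.$$
For the last inequality, note that there are $k$ possible lengths, that at most $k-j$ materials can be chosen freely, and that feedback probabilities sum to $1$ at each step. The standard inequality for exponential weights with nonnegative losses is
$$\sum_i\langle w_i,\hat\ell_i\rangle-\sum_i\hat\ell_i(\pi)\le\frac{\log|\Pi|}{\kappa}+\frac\kappa2\sum_i\langle w_i,\hat\ell_i^{\,2}\rangle .$$
Taking expectations bounds the total regret by $(1+ck)\sqrt{2nkQ^{k-j}\log|\Pi|}$. (This is trivial if $|\Pi|=1$.) A tutor in $\Pi$ is determined by its options after the at most $kA^{k-1}$ feedback sequences of length less than $k$. So $\log|\Pi|\le kA^{k-1}\log(Q+1)$. ∎

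*Proof of the upper bounds in (i) and (ii).* Showing one material and stopping has regret at most $1$, which settles $k=0$. Let $k\ge1$ and $\alpha>\alpha_k$. Take $j$ to be the number of $t\in\{1,\ldots,k\}$ with $\sigma<(k-t)(1+\beta)$. Then $j\le k-1$. The term $t=j+1$ of (1) equals $k-j+(k-1)\beta$, so $\varepsilon\to0$.

If $j=0$, then $\Pi$ contains every tutor that shows at most $k$ materials. By Lemmas 1 and 2, the regret against every tutor is at most $(1-c)^k+\varepsilon$. This covers (*ii*).

Now let $j\ge1$. The term $t=j$ of (1) gives $\alpha>1+(j-1)\beta+\sigma$. Call a history of length less than $j$ *frequent* if BF reaches it with probability at least $1/(A^{j-1}\log Q)$. Prefixes of frequent histories are frequent. BF can reach at most $jA^{j-1}$ histories of length less than $j$, so it meets an infrequent one with probability at most $j/\log Q$.

Let $h$ be frequent, and suppose that $\hat\pi$ agrees with BF at all shorter frequent histories. The number of trials of each option at $h$ is then binomial, with mean at least
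$$\frac{\lfloor n/\log Q\rfloor}{(Q+1)A^{j-1}\log Q}\ge Q^{\xi}\Delta^{-2}$$
for some fixed $\xi>0$ and all large $Q$. By the Chernoff and Hoeffding bounds, each estimate has error less than $\Delta/4$, except with probability $e^{-\Omega(Q^\xi)}$. When all errors at $h$ are this small, the options within $\Delta/2$ of the largest estimate are exactly those of maximal gain. Then $\hat\pi(h)$ is the choice of BF. By induction on $|h|$ and a union bound, $\hat\pi$ agrees with BF at all frequent histories with probability $1-o(1)$.

On this event, let $\pi'$ follow $\hat\pi$ at lengths less than $j$ and BF afterwards. For $t\le k$ we have $\pi'^{(t)}\in\Pi$ and
$$V(\pi'^{(t)})\ge V(\mathrm{BF}^{(t)})-(1+ck)j/\log Q .$$
Phase 1 uses $o(n)$ students, and no student contributes more than $1+ck$ to the regret. Lemmas 1 and 2 therefore give $R_{\rm BF}\le(1-c)^k+o(1)$.

If $\beta=0$ and $\alpha>1+\sigma$, this holds for every $k$. The instance with all scores $0$ shows that $R_{\rm BF}\ge0$ for large $Q$. Hence $R_{\rm BF}\to0$. ∎

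#### 2) A random instance

Let $d=k+1$ and $\alpha<\alpha_d$. If $\sigma=\infty$, we restrict to instances with gap $Q^{-d(1+\beta)/2}$, which leaves $\alpha_d$ unchanged. So we may assume $\sigma<\infty$. Let $t$ attain the maximum that defines $\alpha_d$, and fix $\delta\in(0,1)$ so small that
$$\alpha<1+(t-1)\beta+\min\{\sigma-2\delta,\,(d-t)(1+\beta-\delta)\}.\tag{2}$$
Fix $\eta\in(0,1)$ and put $\Lambda=\log(1/\eta)$. Constants in $O(\cdot)$ may depend on all fixed parameters, and $Q$ is large throughout.

We will hide the tutor of Example 1 among decoys. The next lemma allows useful and useless materials to have continuations that look alike.

**Lemma 3.** For every integer $L\ge0$ there are finitely supported probability laws $\nu_0,\nu_1$ on $[0,\infty)$ with equal moments up to order $L$, such that $\nu_0(\{0\})\ge1-\eta$ and $\nu_1([\Lambda,\infty))=1$.

*Proof.* Let $x_1=\Lambda$ and $x_l=lK$ for $2\le l\le L+1$, where $K>\Lambda$. By Lagrange interpolation, every polynomial $f$ of degree at most $L$ satisfies
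$$f(0)=\sum_l\omega_lf(x_l),\qquad \omega_l=\prod_{l'\ne l}\frac{x_{l'}}{x_{l'}-x_l}.$$
As $K\to\infty$, we have $\omega_1\to1$ and $\omega_l\to0$ for $l\ge2$. Put $Z=\sum_l\omega_l^+=1+\sum_l\omega_l^-$. Let $\nu_1$ give mass $\omega_l^+/Z$ to $x_l$. Let $\nu_0$ give mass $1/Z$ to $0$ and mass $\omega_l^-/Z$ to $x_l$. The moments agree, and $1/Z\ge1-\eta$ for large $K$. ∎

If $\beta>0$, put $B=A-1$ and fix $L>\beta/\delta$. If $\beta=0$, put $B=1$ and $L=0$, so that $\nu_0$ and $\nu_1$ are the point masses at $0$ and $\Lambda$. In both cases $B=Q^{\beta+o(1)}$ and $B\le Q^{\delta L}$. Call one feedback symbol *pass*, and call $B$ others *labels*.

A *node* of depth $s\le d$ is a pair $(h,q)$, with $|h|=s-1$ and $q$ unused, such that:

- all feedback in $h$ consists of labels;
- for each $s'\le\min\{s,t-1\}$, the material in position $s'$ is material $s'$.

The *children* of $(h,q)$ under a label $a$ are the nodes $((h,q,a),q')$. Each node $v$ receives a bit $b(v)$, from the top down:

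- Nodes of depth less than $t$ have bit $1$.
- Nodes of depth $t$ have independent Bernoulli$(\Lambda/Q)$ bits.
- For each node $v$ of depth $t,\ldots,d-1$ and each label $a$, independently draw $\lambda_{v,a}\sim\nu_{b(v)}$. The children of $v$ under $a$ get independent Bernoulli$(\lambda_{v,a}/Q)$ bits.

The bits define an instance. Put $c_1=\eta$ and $c_s=c$ for $s\ge2$. At a node $v$ of depth $s<d$, the feedback is a pass with probability $c_s+\Delta b(v)$, and otherwise a uniform label. At every other pair $(h,q)$ it is the first label. A *success* is the showing of a node of depth $d$ with bit $1$. The score is $1$ if the exam directly follows a pass or a success, and $0$ otherwise.

*The value of BF.* Consider a history at which nodes of depth $s$ are available. A node with bit $b$ has gain
$$\eta-c+\Delta b\quad(s=1<d),\qquad \Delta b\quad(1<s<d),\qquad b-c\quad(s=d).$$
Other materials have gain $-c$, and the exam, if allowed, has gain $0$. After a pass or after depth $d$, the exam beats all materials by at least $c$. So the instance has gap $\Delta$ for large $Q$, and BF chooses the first available node with bit $1$ whenever there is one.

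Average now over the bits. Along a path of nodes with bit $1$, another such node is available at the next depth with conditional probability at least
$$1-(1-\Lambda/Q)^{Q-d}=1-\eta-o(1).$$
For $d\ge2$, the probability of no pass along such a path is $(1-\eta-\Delta)(1-c-\Delta)^{d-2}$. The first material contributes at least $-c$ to $V(\mathrm{BF})$. A later material $q$ shown at $h$ contributes $g(h,q)-r(h)\ge0$ in expectation, and this equals $1-c$ for a success. Thus
$$\mathrm E\,V(\mathrm{BF})\ge-c+(1-\eta)^{d+1}(1-c)^{k}-o(1).\tag{3}$$
For $d=1$ the left side is $-c+1-\eta+o(1)$, so (3) also holds.

*The value of any tutor.* A pass occurs with probability at most
$$\sum_{s<d}(c_s+\Delta)\,\mathrm P(T\ge s)\le\eta+d\Delta+c\,(\mathrm ET-1).$$
Hence, on every instance of this form,
$$V(\pi)\le-c+\eta+d\Delta+\mathrm P(\text{success}).\tag{4}$$

#### 3) Hiding the bits

A *visit* to a node $v$ is the part of a student's session from the showing of $v$ to the exam. A *responder* for $v$ is a deterministic rule that supplies the feedback and scores in successive visits to $v$. It may remember earlier visits. A random responder is *$b$-faithful* if, for every adaptive way of conducting the visits, its answers have the same law as in the random instance conditioned on $b(v)=b$.

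Given the bits of their roots, disjoint subtrees are independent. They can therefore be replaced, one at a time, by independent faithful responders without changing the joint law of those bits and the learner's observations. Put
$$J=\max\{1,\,Q^{-2\delta}\Delta^{-2}\},\qquad \rho_u=\min\{J,\,(BQ^{1-\delta})^u\}.$$

**Lemma 4.** Let $v$ have depth $d-u$, where $0\le u\le d-t$. There are jointly distributed responders $F^0,F^1$ for $v$ such that $F^b$ is $b$-faithful and, with probability $1-O(Q^{-\delta})$, the two give identical answers on every sequence of fewer than $\rho_u$ visits. The bound is uniform in $v$.

We call $v$ *exposed* if this agreement fails. Exposure depends only on the pair $(F^0,F^1)$, and not on the learner.

Both the proof and the application of the lemma use a *deferred assignment* of bits. Take a family of nodes of depth $d-u$ with independent pairs as in the lemma, and an independent list of bits. Give the first entries of the list to the exposed nodes, in a fixed order. Answer each other node by $F^0$ until its $\lceil\rho_u\rceil$th visit begins, and then give it the next unused entry. A node with entry $z$ is answered by $F^z$.

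An unexposed node behaves as if it had used $F^z$ from the start, because $F^0$ and $F^1$ agree on its earlier visits. Given the pairs, a bit that has not yet been read has influenced no answer. So if the list is i.i.d. Bernoulli$(p)$, the procedure has the same law as drawing i.i.d. Bernoulli$(p)$ bits for the nodes in advance. If $W$ nodes are exposed, then $N$ visits to the family use at most
$$W+N/\rho_u\tag{5}$$
entries.

*Proof of Lemma 4.* We use induction on $u$. For $u=0$ the bit determines all answers and $\rho_0=1$, so there is nothing to prove.

Let $u\ge1$, $s=d-u$ and $N=\lceil\rho_u\rceil-1$. Take independent pairs for the children of $v$, each exposed with probability at most $CQ^{-\delta}$, where $C\ge1$. Take also independent uniform labels $a_1,a_2,\ldots$, where $a_i$ is the feedback at visit $i$ if there is no pass. These objects are shared by $F^0$ and $F^1$. In addition, $F^b$ uses the following independent objects:

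- a sequence of pass coins with bias $c_s+\Delta b$;
- for each label, a list obtained by drawing $\lambda\sim\nu_b$ and then i.i.d. Bernoulli$(\lambda/Q)$ bits.

The children under each label are answered by deferred assignment from that label's list. Conditioning on the values of $\lambda$ shows that $F^b$ is $b$-faithful. It remains to couple the coins and lists of $F^0$ with those of $F^1$.

*Coins.* Since $N$ is an integer smaller than $J$, we have $N\Delta^2\le Q^{-2\delta}$. The relative entropy between the two laws of the first $N$ coins is at most $N\Delta^2/(c_s(1-c_s))$. By Pinsker's inequality, their total variation distance is $O(Q^{-\delta})$.

*Lists.* Put $m=\lceil(2C+2)Q^{1-\delta}\rceil$. The law of a Bernoulli$(p)$ bit is the vector $(1,0)+p(-1,1)$. So the law of $m$ such bits is $\sum_{I\subseteq\{1,\ldots,m\}}p^{|I|}\chi_I$, where $\chi_I$ does not depend on $p$ and $\|\chi_I\|_1=2^{|I|}$. Set $p=\lambda/Q$ and average over $\nu_0$ or $\nu_1$. The terms with $|I|\le L$ coincide. If $M$ bounds both supports, the distance between the two laws of the first $m$ entries is at most
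$$\sum_{l>L}\frac{(2mM/Q)^l}{l!}=O(Q^{-\delta(L+1)}).$$
Summed over the $B\le Q^{\delta L}$ labels, this is $O(Q^{-\delta})$.

Couple each of these initial segments maximally, independently of one another and of the shared objects. Extend each sequence by its conditional law. All the initial segments then agree with probability $1-O(Q^{-\delta})$.

*Entries used.* Under a given label, the expected number of exposed children is at most $CQ^{1-\delta}$. The expected number of occurrences of that label among $a_1,\ldots,a_N$ is at most $\rho_u/B\le Q^{1-\delta}\rho_{u-1}$. By Chernoff's bound, both counts are at most twice these upper bounds for all labels, except with probability $2Be^{-\Omega(Q^{1-\delta})}$. On that event, (5) shows that at most $m$ entries of each list are used in the first $N$ visits, however they are conducted. If the initial segments also agree, then $F^0$ and $F^1$ give the same answers. ∎

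#### 4) Lower bounds

*Proof of the lower bounds in (i) and (ii).* Run any algorithm on the random instance, and fix a student $i$. To obtain a success she must be shown a node of depth $t$. We treat the two values of its bit separately.

*Bit 1.* The nodes of depth $t$ form $B^{t-1}$ families, indexed by the preceding labels. Simulate each family by deferred assignment from its own i.i.d. Bernoulli$(\Lambda/Q)$ list. Draw in advance the labels that each student would give in the first $t-1$ steps. These determine the only family she can reach.

Let $N_i$ be the number of students whose family is that of student $i$, and let $W$ be the number of its exposed nodes. Then $\mathrm EN_i\le1+n/B^{t-1}$ and $\mathrm EW=O(Q^{1-\delta})$. If student $i$ is shown a node with no entry yet, give it the next entry at once. This does not change the law of the simulation. By (5), the bit of her node is among the first
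$$U=W+N_i/\rho_{d-t}+1$$
entries of the list. The variable $U$ depends only on the pairs and the labels, so it is independent of the lists. Hence she is shown a node of depth $t$ with bit $1$ with probability at most
$$\frac{\Lambda\,\mathrm EU}{Q}=O\Big(Q^{-\delta}+\frac{n}{QB^{t-1}\rho_{d-t}}\Big)=o(1),$$
by (2). The bound is uniform in $i$ and in the algorithm.

*Bit 0.* Call a label $a$ *open* at $v$ if $\lambda_{v,a}>0$. With probability $1-o(1)$, every node with bit $0$ and depth less than $d$ has at most $2\eta B$ open labels. For $\beta=0$ this is certain. For $\beta>0$, Hoeffding's inequality and a union bound give a failure probability of at most $d(QB)^de^{-2\eta^2B}$.

A student can move from a node with bit $0$ to a child with bit $1$ only through an open label. On such an instance this has probability at most $2\eta$ at each step, whichever tutor is used. So a success through a node of depth $t$ with bit $0$ has probability at most $2d\eta+o(1)$.

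By (4), we get $\mathrm E\,V(\pi_i)\le-c+(2d+1)\eta+o(1)$ for every $i$. The worst-case regret is at least the average regret over our instances. With (3), this gives
$$\liminf R_{\rm BF}\ge(1-\eta)^{d+1}(1-c)^k-(2d+1)\eta .$$
Letting $\eta\to0$ proves (*i*). Since $R_{\rm opt}\ge R_{\rm BF}$, it also proves (*ii*). ∎

*Proof of (iii).* The upper bound for $k=0$ is as before. For $k\ge1$, run Phase 2 with $j=0$ and with $\Pi$ restricted to the fixed sequences of length at most $k$. Then $\log|\Pi|\le k\log(Q+1)$, and the proof of Lemma 2 gives average regret $o(1)$ against $\Pi$ when $\alpha>k$. A longer sequence has value at most $1-(k+1)c$, while a sequence of length one has value at least $-c$. Hence $\limsup R_{\rm fix}\le\max\{1-kc,0\}$.

For the lower bound, let the feedback be constant. Give score $1$ to one uniformly random sequence of length $k+1$, and score $0$ to all others. All scores are $0$ until this sequence is tried, so it is found with probability at most $n/(Q-k)^{k+1}=o(1)$. The learner's expected average value is therefore at most $-c+o(1)$. The best fixed sequence has value at least $\max\{1-(k+1)c,-c\}$. ∎

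Theorem 1 shows that the myopia of BF does not by itself make learning easier. Without a gap, BF and the optimal tutor have the same limiting regret. The best fixed sequence can be matched once $\alpha>\lceil1/c\rceil$, whereas BF cannot be matched for any $\alpha$.

For $\beta=0$, which includes right-or-wrong feedback, the gap has no effect on the limit when $\alpha<1+\sigma$ and makes it zero when $\alpha>1+\sigma$. For fixed $c$, this lowers the exponent $2+\sigma$ required by the bound in [1] to the best possible value, with no structural assumption. In our hard instances for $\beta=0$, BF always shows a prefix of a single sequence. So the lower bound is unaffected by requiring that the order of BF be independent of the feedback, which is the purpose of Assumption 1 of [1].

The hard instances also have noiseless exams. The lower bounds in (*i*) and (*ii*) remain valid if the scores of all prefixes are revealed, as in [2]. Indeed, those scores are determined by the feedback and by the bit of the node shown at depth $d$, and our simulation reads that bit on the first visit.

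## III. Illustrative Results

Table II evaluates Theorem 1 for $c=0.2$. The entries are exact limits rounded to two decimals, not simulation results.

**Table II. Limiting minimax average regret with $n=Q^\alpha$ students.**

| Benchmark | $\beta$ | $\sigma$ | $\alpha=1.5$ | $2.5$ | $3.5$ | $4.5$ | $5.5$ | $6.5$ |
|---|---|---|---|---|---|---|---|---|
| Fixed sequence | any | – | 0.80 | 0.60 | 0.40 | 0.20 | 0 | 0 |
| BF or optimal | 0 | $\infty$ | 0.80 | 0.64 | 0.51 | 0.41 | 0.33 | 0.26 |
| BF | 0 | 3 | 0.80 | 0.64 | 0.51 | 0 | 0 | 0 |
| BF or optimal | 1 | $\infty$ | 0.80 | 0.80 | 0.64 | 0.64 | 0.51 | 0.51 |
| BF | 1 | 3 | 0.80 | 0.80 | 0.64 | 0.51 | 0.41 | 0.33 |

The first two rows contrast linear and geometric decay. The third shows the collapse at $n\approx Q/\Delta^2=Q^4$. In the last two rows the feedback is rich, and the gap only shortens the steps. Eventually each further factor $1-c$ requires $A$ times as many students with the gap, and $QA$ times as many without it.

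## IV. Conclusion

We determined the limiting minimax regret against the BF tutor, the optimal tutor and the best fixed sequence when scores may depend on the whole history. For BF, the teaching cost sets the possible values of the regret. The number of materials, the number of feedback symbols and the gap determine how many students each value requires. Two cases remain open: the behavior at the boundaries $\alpha=\alpha_k$, and the limit for $\beta>0$ under Assumption 1 of [1], which our hard instances for $\beta>0$ need not satisfy.
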